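\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The cost of noise in binary neural networks:\\ a three-halves law for the number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January~2027}{}
\maketitle

\begin{abstract}
A Boolean circuit of $S$ gates can be made reliable with $O(S\log S)$ noisy gates. We study the corresponding question for binary neural networks, in which every threshold neuron flips its output independently with probability $\xi$, and find a different answer. For every fixed $0<\xi<1/2$, the worst-case number of noisy neurons needed to replace a noiseless network with $S$ inputs and $S$ neurons is $S^{3/2}$, up to logarithmic factors. If the original weights have $b$ bits, with $\log S\le b\le S$, this number is $S\sqrt b$, again up to logarithmic factors. The lower bound allows the noisy network any depth, any feed-forward wiring and any real weights. It follows from a covering inequality which shows that noise lowers the capacity of a network from cubic to nearly quadratic in its size. The matching construction uses later neurons to measure and cancel the noise of earlier ones, and it needs only $O(S\log^2S)$ neurons when the original weights are polynomially bounded. Finally, when the number of inputs is unrestricted, we show that the worst-case cost is exponential and determine it up to a constant factor: it is $\Theta((1-\xi)^{-S})$.
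\end{abstract}

\section{Introduction}

Neurons realized in living tissue or in low-power hardware occasionally misfire. A network of such neurons can still compute reliably if it is given enough additional neurons, and a basic quantitative question is how many it needs. Zhou, Zhuang, Mattina and Whatmough \cite{zhou} studied this question for binary neurons whose outputs pass through independent binary symmetric channels. Sharpening the information contraction method of Evans and Schulman \cite{evans}, they obtained a lower bound on the size of a reliable layered network in terms of its depth, its noise level and its error probability. That bound is the same for all non-constant functions. It leaves open how the noisy size of a function compares with its noiseless size.

For gates with a bounded number of inputs, the worst case of this comparison is well understood. The construction of von Neumann \cite{vn}, made rigorous by Dobrushin and Ortyukov \cite{do} and by Pippenger \cite{pip}, replaces $S$ noiseless gates by $O(S\log S)$ noisy ones, and some functions require the logarithm \cite{rs,gg}. Neurons are harder to protect, because a neuron adds up the fluctuations of all its synapses and may have to resolve differences far smaller than its weights. Hajnal \emph{et al.} \cite{hmpst} and Reischuk \cite{reischuk} investigated unreliable threshold circuits of small depth. More recent constructions use biological codes for analog neurons \cite{zlokapa} and replication for neurons with ternary weights \cite{norton}. On a dense network, plain replication costs about $S^2$ neurons even for weights $\pm1$. Expanding neurons with $b$-bit weights into Boolean gates costs about $S^2b$. To our knowledge, it was not known whether more than a logarithmic factor is ever necessary when depth is unrestricted.

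Our main tool is geometric. Whatever the wiring, the outputs of noisy neurons lie in a given affine subspace of codimension $r$ with probability at most $(1-\xi)^r$. This is a form of an observation of Odlyzko \cite{odlyzko}, familiar from the theory of random matrices. We deduce from it that a neuron reading $d$ noisy signals can be described with about $d\log d$ bits, once the neurons before it have been described. A noiseless neuron requires about $d^2$ bits.

As a first application, we determine the worst-case cost of noise up to logarithmic factors. Let $R(S)$ be the number of noisy neurons needed, in the worst case, to replace a noiseless network with at most $S$ inputs and $S$ neurons. For fixed noise and reliability levels we prove that
\begin{equation}\label{eq:headline}
c\,\frac{S^{3/2}}{\sqrt{\log S}}\;\le\;R(S)\;\le\;C\,S^{3/2}\log^{5/2}S .
\end{equation}
Logarithmic redundancy is therefore insufficient for neural networks. More precisely, weights of $b$ bits cost a factor of about $\sqrt b$. The hard functions are computed by ordinary three-layer networks, and the lower bound in \eqref{eq:headline} persists when $\xi$ is as small as $\sqrt{(\log S)/S}$. The upper bound comes from a construction that cancels noise, and its accuracy improves exponentially with the number of neurons spent.

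As a second application, we remove the restriction on the number of inputs. The worst-case cost then becomes $\Theta((1-\xi)^{-S})$. Up to a constant, this is the expected number of times one would have to run the original network before seeing a run in which no neuron misfires.

Section~\ref{sec:def} fixes the model, and Section~\ref{sec:cover} proves the covering inequality. Section~\ref{sec:lower} derives the lower bound, and Section~\ref{sec:upper} gives the matching construction. Section~\ref{sec:exp} treats networks with arbitrarily many inputs. Section~\ref{sec:concl} closes with open questions.

\section{Definitions and notations}\label{sec:def}

We use the neuron model of \cite{zhou}. Write $[E]$ for the indicator of a statement $E$, and let $\sgn(\alpha)=[\alpha\ge0]$. For $z\in\{0,1\}^d$ put $\bar z=(1,z)$. A \emph{threshold function} is a map
\begin{equation}
h_c(z)=\sgn(c\cdot\bar z),\qquad c\in\R^{d+1},
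\end{equation}
and $c\cdot\bar z$ is its \emph{pre-activation}. The symbol $\log$ denotes the logarithm to base $2$.

\begin{definition}
A network with $n$ inputs and $N$ neurons is a sequence of threshold functions $h_1,\dots,h_N$, where $h_j$ has $n+j-1$ arguments. On input $x\in\{0,1\}^n$, neuron $j$ of the $\xi$-noisy network outputs
\begin{equation}
\hat y_j=h_j(x,\hat y_1,\dots,\hat y_{j-1})\oplus e_j ,
\end{equation}
where the flips $e_j$ are independent and equal $1$ with probability $\xi$. The network computes $f$ $\delta$-reliably if $\Pr(\hat y_N\ne f(x))\le\delta$ for every $x$. The least $N$ for which this is possible is denoted by $N_{\xi,\delta}(f)$.
\end{definition}

The inputs are noiseless, and all neurons that read $\hat y_j$ see the same value. A noiseless network has $e_j=0$ for all $j$. The network is \emph{simply layered}, in the terminology of \cite{zhou}, if the inputs form layer $0$ and every synapse joins consecutive layers. Our lower bounds hold for all networks, and hence for simply layered ones. Our constructions use connections that skip layers.

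We assume $0<\xi<\delta<1/2$ throughout. A network has \emph{$b$-bit weights} if its weights and biases are integers of absolute value less than $2^b$.

\begin{definition}
The redundancy function $R(S,b)$ is the maximum of $N_{\xi,\delta}(f)$ over all $f$ computed by a noiseless network with at most $S$ inputs, at most $S$ neurons and $b$-bit weights. We write $R(S)$ for the same maximum with arbitrary real weights, and $R_\infty(S)$ for the supremum when the number of inputs is also arbitrary.
\end{definition}

In all three cases the weights of the noisy network are unrestricted. The lower bounds use only the following property of the noise.

\begin{definition}
Let $0<\kappa<1$. A random vector $Z\in\{0,1\}^d$, or its distribution, is $\kappa$-spread if $\Pr(Z\in A)\le\kappa^r$ for every $r$ and every affine subspace $A\subseteq\R^d$ of codimension $r$.
\end{definition}

\section{A covering inequality for neurons with noisy inputs}\label{sec:cover}

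This section bounds the number of essentially different neurons that can be attached to a noisy network. We first check that the signals available to such a neuron are spread.

\begin{lemma}\label{lem:spread}
If $Z$ is $\kappa$-spread and $Z'$ is $\kappa$-spread conditionally on each value of $Z$, then $(Z,Z')$ is $\kappa$-spread. In particular, if $\kappa\ge1-\xi$ and the input $x$ of a $\xi$-noisy network is $\kappa$-spread, then so is $(x,\hat y_1,\dots,\hat y_j)$ for every $j$.
\end{lemma}
\begin{proof}
Let $A$ have codimension $r$, and let its projection onto the coordinates of $Z$ have codimension $r_1$. Every nonempty fiber of this projection has codimension $r-r_1$ in the coordinates of $Z'$. Hence $\Pr((Z,Z')\in A)\le\kappa^{r_1}\kappa^{r-r_1}$. For the second claim, note that $\hat y_j$ takes each value with conditional probability at most $1-\xi$, given the input and the earlier outputs.
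\end{proof}

It is tempting to argue that noise hides all but the leading digits of each weight. This is false in general. The outputs of a noisy network are dependent, as in a Santha--Vazirani source \cite{sv}, and Section~\ref{sec:upper} shows that a network can control a weighted sum of them with exponential accuracy. The next theorem holds regardless of such dependence.

\begin{theorem}\label{thm:cover}
\textbf{Covering inequality.}
Let $P_1,\dots,P_K$ be $\kappa$-spread distributions on $\{0,1\}^d$, and put $\dist(h,h')=\max_kP_k(h\ne h')$. Let $0<\rho<1$, $D=d+1$ and $r=\lceil\ln(2/\rho)/\ln(1/\kappa)\rceil$. There is a set $\mathcal H$ of threshold functions with
\begin{equation}\label{eq:cover}
|\mathcal H|\le K\left(\frac{10D}{\rho}\right)^{D}e(r+1)\left(\frac{2eK}{\rho}\right)^{r}
\end{equation}
such that every threshold function is within distance $2\rho$ of a member of $\mathcal H$.
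\end{theorem}

We need two published facts. First, if $c$ ranges over an affine subspace of dimension at most $r$, then the functions $h_c$ form a class of VC dimension at most $r$ \cite{wd}. Second, under any probability measure and for $0<\varepsilon\le1$, a class of VC dimension at most $r$ has at most $e(r+1)(2e/\varepsilon)^r$ members that pairwise disagree with probability greater than $\varepsilon$ \cite{haussler}.

The proof rounds each weight vector at the finest scale that any $P_k$ can resolve. Samples from that $P_k$ then give many linear equations for the rounded vector, with small integer right-hand sides. Because $P_k$ is spread, these equations leave only $r$ degrees of freedom. Counting hyperplanes through random points that nearly span them is an idea of Kahn, Koml\'os and Szemer\'edi \cite{kks}.

\begin{proof}
Call an integer vector $c\in\Z^D$ \emph{concentrated for $k$} if
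\begin{equation}
P_k(|c\cdot\bar z|\le2D)>\rho .
\end{equation}
We first show that every threshold function $h_c$ is within distance $\rho$ of some $h_{c'}$ with $c'$ concentrated for some $k$. After a slight increase of the bias, we may assume that $c\cdot\bar z$ never vanishes. Among the finitely many values of $|c\cdot\bar z|$, let $\varepsilon>0$ be the least one such that $P_k(|c\cdot\bar z|\le\varepsilon)>\rho$ for some $k$. Rescale $c$ so that $\varepsilon=D$. Then
\begin{equation}\label{eq:scale}
\max_kP_k(|c\cdot\bar z|<D)\le\rho<\max_kP_k(|c\cdot\bar z|\le D).
\end{equation}
Round each coordinate of $c$ to a nearest integer to obtain $c'$. Every pre-activation changes by at most $D/2$. The left inequality in \eqref{eq:scale} gives $\dist(h_c,h_{c'})\le\rho$, and the right one shows that $c'$ is concentrated for some $k$.

Now choose a maximal set $\mathcal C$ of concentrated vectors whose threshold functions have pairwise distances greater than $\rho$. It is finite, and $\mathcal H=\{h_c:c\in\mathcal C\}$ has the covering property by the triangle inequality. It remains to bound, for each $k$, the size of the set $\mathcal C_k$ of members of $\mathcal C$ that are concentrated for $k$.

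Put $q=\max(D-r,0)$ and draw $z_1,\dots,z_q$ independently from $P_k$. Say that this tuple \emph{anchors} $c$ if $\bar z_1,\dots,\bar z_q$ are linearly independent and $|c\cdot\bar z_i|\le2D$ for all $i$. Let $i\le q$, and suppose that $\bar z_1,\dots,\bar z_{i-1}$ are independent. The points $z$ for which $\bar z$ lies in their span belong to the affine hull of $z_1,\dots,z_{i-1}$. This hull is empty for $i=1$, and otherwise has codimension $D-i+1>r$. Its probability is therefore at most $\kappa^r\le\rho/2$. It follows that each $c\in\mathcal C_k$ is anchored with probability at least $(\rho/2)^q$.

By averaging, some fixed tuple anchors at least $(\rho/2)^q|\mathcal C_k|$ members of $\mathcal C_k$. For these members, the integer list $(c\cdot\bar z_i)_{i\le q}$ takes at most $(4D+1)^q$ values. Thus at least $(\rho/(10D))^q|\mathcal C_k|$ members share the same list. They lie in an affine subspace of dimension $D-q\le r$. Their threshold functions pairwise disagree with probability greater than $\rho/K$ under the mixture $(P_1+\dots+P_K)/K$. The two facts above give
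\begin{equation}
\left(\frac{\rho}{10D}\right)^q|\mathcal C_k|\le e(r+1)\left(\frac{2eK}{\rho}\right)^r .
\end{equation}
Summing over $k$ and using $q\le D$ proves \eqref{eq:cover}.
\end{proof}

For a comparison, take $\kappa$ constant, $\rho=d^{-O(1)}$ and $K=2^{d}$. Theorem~\ref{thm:cover} gives $\log|\mathcal H|=O(d\log d)$. Without the spread assumption, the $P_k$ could be the $2^d$ point masses. Then $\mathcal H$ would have to contain all $2^{\Theta(d^2)}$ threshold functions.

\section{Application to noisy neural networks}\label{sec:lower}

We now apply Theorem~\ref{thm:cover} to one neuron after another. Fix input distributions $\mu_1,\dots,\mu_K$ on $\{0,1\}^n$. A network \emph{realizes} the labeling $g\in\{0,1\}^K$ if, for every $k$, it outputs $g_k$ with probability at least $1-\delta$ on an input drawn from $\mu_k$.

\begin{theorem}\label{thm:capacity}
\textbf{Capacity of a noisy neural network.}
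Let $\mu_1,\dots,\mu_K$ be $\kappa$-spread, with $1-\xi\le\kappa<1$. The number $G$ of labelings realized by $\xi$-noisy networks with at most $N$ neurons satisfies
\begin{equation}\label{eq:capacity}
\log G\le C_\delta\,N\log(n+N)\left(n+N+\frac{\log(K(n+N))}{1-\kappa}\right),
\end{equation}
where $C_\delta$ depends only on $\delta$.
\end{theorem}
\begin{proof}
By inserting unused neurons we may assume that there are exactly $N$. Put $\rho=(1/2-\delta)/(4N)$. We define \emph{canonical} networks recursively, starting from the empty one. For a canonical network with $j-1$ neurons, let $P_k$ be the distribution of $(x,\hat y_1,\dots,\hat y_{j-1})$ when $x\sim\mu_k$. These distributions are $\kappa$-spread by Lemma~\ref{lem:spread}. Fix one set $\mathcal H$ supplied for them by Theorem~\ref{thm:cover}. The canonical extensions of the network are obtained by appending a member of $\mathcal H$.

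At every step $D\le n+N$ and $r=O_\delta(\log(n+N)/(1-\kappa))$. Multiplying $N$ bounds of the form \eqref{eq:cover} shows that the logarithm of the number of canonical networks with $N$ neurons is at most the right side of \eqref{eq:capacity}.

Let $h_1,\dots,h_N$ realize $g$. Build a canonical network $h'_1,\dots,h'_N$ by choosing $h'_j$ within $2\rho$ of $h_j$, in the distance defined by $h'_1,\dots,h'_{j-1}$. Run both networks with the same input $x\sim\mu_k$ and the same flips. If they first differ at neuron $j$, then $h_j$ and $h'_j$ disagree on the state of the canonical network. This has probability at most $2\rho$. The canonical network therefore fails to output $g_k$ with probability at most $\delta+2\rho N<1/2$. So it determines $g$, and $G$ is at most the number of canonical networks.
\end{proof}

For fixed $\kappa$, $n\le N$ and $K\le2^n$, the bound is $O(N^2\log N)$. Baldi and Vershynin \cite{bv} showed that the capacity of noiseless layered networks is cubic in the layer sizes. The next proof exhibits cubic capacity on spread inputs, so the reduction is caused by the noise in the neurons. Analog noise was already known to limit the capacity of analog networks \cite{mo}. In Theorem~\ref{thm:capacity}, however, all weights and weighted sums are exact, and only output bits are flipped.

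\begin{theorem}\label{thm:lower}
\textbf{Lower bound on the number of noisy neurons.}
Let $S$ be sufficiently large and $\log S\le b\le S$. There is a function $f$, computed by a noiseless simply layered network with three layers, at most $S$ inputs, at most $S$ neurons and $b$-bit weights, such that
\begin{equation}\label{eq:lower}
N_{\xi,\delta}(f)\ge c_\delta\min\left\{S\sqrt{\frac{b}{\log S}},\ \frac{\xi S^2}{\log S}\right\},
\end{equation}
where $c_\delta>0$ depends only on $\delta$.
\end{theorem}
\begin{proof}
Put $s=\lfloor S/9\rfloor$ and $b'=\min(b-1,s)$, so that $b'=\Theta(b)$. For each $s\times s$ table $w$ with entries in $\{0,\dots,2^{b'}-1\}$ we define a function $f_w$.

The first layer computes the majorities of $2s+b'$ disjoint triples of inputs. Group its outputs into $a\in\{0,1\}^s$, $v\in\{0,1\}^s$ and the $b'$ binary digits of an integer $u$. The second layer consists of the neurons
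\begin{equation}
\sgn\left(\sum_{i=1}^sw_{ij}a_i-u-2^{b'}(1-v_j)\right),\qquad 1\le j\le s.
\end{equation}
The output neuron computes their OR. This network meets the stated limits on size and weights. If $a$ and $v$ are the $i$-th and $j$-th unit vectors, its output is $[w_{ij}\ge u]$.

There are $K=s^22^{b'}$ such queries $(i,j,u)$. For each query, define an input distribution by drawing every triple independently and uniformly from the four strings with the required majority. These four strings are affinely independent. A subspace of codimension $t\le3$ in $\R^3$ therefore has probability at most $(4-t)/4\le(3/4)^t$. By Lemma~\ref{lem:spread}, all $K$ distributions are $\kappa$-spread for $\kappa=\max(3/4,1-\xi)$. Note that $1-\kappa\ge\xi/2$.

A network that computes $f_w$ $\delta$-reliably realizes the labeling $(i,j,u)\mapsto[w_{ij}\ge u]$. The $2^{s^2b'}$ tables give distinct labelings. Let $N$ be the least integer such that $N_{\xi,\delta}(f_w)\le N$ for at least $2^{s^2b'/2}$ tables. It suffices to show that $N$ is at least the right side of \eqref{eq:lower}.

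This is clear if $N>S^2$. Otherwise $\log(n+N)=O(\log S)$ and $\log(K(n+N))=O(b)$, so Theorem~\ref{thm:capacity} gives
\begin{equation}
S^2b\le C'_\delta\,N\log S\,\left(N+S+\frac b\xi\right).
\end{equation}
According to which term in the parentheses is largest, $N$ is at least a constant times $S\sqrt{b/\log S}$, or $Sb/\log S$, or $\xi S^2/\log S$. The second quantity is no smaller than the first because $b\ge\log S$.
\end{proof}

The proof shows that \eqref{eq:lower} holds for all but a fraction $2^{-s^2b'/2}$ of the tables. For $b=S$, it gives $\Omega(S^{3/2}/\sqrt{\log S})$ whenever $\xi\ge\sqrt{(\log S)/S}$. For comparison, at fixed $\xi$ and $\delta$ the bound of \cite[Theorem~3]{zhou} is $O(\ell\log\ell)$ for a network of $\ell$ layers. It measures the cost of carrying one bit through the layers, and it is constant at constant depth.

\section{A matching construction by noise cancellation}\label{sec:upper}

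In this section we show that the factor $\sqrt b$ is also sufficient. From here on, implied constants may depend on $\xi$ and $\delta$.

\begin{theorem}\label{thm:upper}
\textbf{Reliable simulation.}
Let $f$ be computed by a noiseless network with $n$ inputs, $S$ neurons and $b$-bit weights, and put $L=\log(n+S+b)$. Then
\begin{equation}
N_{\xi,\delta}(f)=O\left(S\,\min\left\{\sqrt b\,L^2,\ (b+L)L\right\}\right).
\end{equation}
\end{theorem}

We begin with the building blocks. A \emph{signal} is an affine function of the inputs and of the outputs of the noisy neurons placed so far. Signals cost nothing, since any later neuron can incorporate them into its pre-activation. An \emph{integer signal} is one whose coefficients and constant term are integers. A signal \emph{carries} a bit if its value is within $1/12$ of that bit.

A \emph{bundle} of size $m$ on a signal $X$ consists of $m$ noisy neurons with the same pre-activation $X$, in the spirit of \cite{vn}. From their outputs $\hat y_1,\dots,\hat y_m$ we form the signal
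\begin{equation}
\tilde\sigma=\frac{1}{1-2\xi}\left(\frac1m\sum_{i=1}^m\hat y_i-\xi\right).
\end{equation}
The bundle is \emph{good} if $\tilde\sigma$ carries $\sgn(X)$, where $X$ has the value it actually takes in the run. Conditionally on all earlier outputs, Hoeffding's inequality gives
\begin{equation}\label{eq:bundle}
\Pr(\text{the bundle is not good})\le2\exp\left(-m(1-2\xi)^2/72\right).
\end{equation}
Good bundles implement Boolean logic on carried bits. Negation is $1-X$. The AND and the OR of two bits are given by bundles on $X+X'-3/2$ and $X+X'-1/2$.

In the rest of this section all bundles have the same size $m$. We analyze the construction on the event that all of them are good, and choose $m$ at the end. The first lemma uses the fact that the error of a signal is itself visible to later neurons, which can subtract it. Its slowly shrinking corrections resemble those of the beta-encoders of Daubechies \emph{et al.} \cite{ddgv}.

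\begin{lemma}\label{lem:cancel}
If $X_0$ carries a bit $y$, then $3t$ further bundles produce a signal $X_t$ with $|X_t-y|\le\varepsilon_t$, where $\varepsilon_t=(3/4)^t/12$.
\end{lemma}
\begin{proof}
Suppose that $X_t$ has been built. For both values of $y$ we have
\begin{equation}
\tau:=[X_t\ge y]=[X_t\ge0]-[X_t\ge1/2]+[X_t\ge1].
\end{equation}
Three bundles thus give a signal $\tilde\tau$ with $|\tilde\tau-\tau|\le1/4$. Set $X_{t+1}=X_t-\varepsilon_t(\tilde\tau-1/2)$. Since $|X_t-y-\varepsilon_t(\tau-1/2)|\le\varepsilon_t/2$, the new error is at most $3\varepsilon_t/4$.
\end{proof}

Lemma~\ref{lem:cancel} alone costs about $b$ bundles per neuron. To reach $\sqrt b$, we cut the weights into digits of about $\sqrt b$ bits and process one digit at a time. The difficulty is the carry between digits. It is multiplied by the base, so approximating every carry accurately enough would again cost $b$ in total. We instead represent a carry with an error that is a small \emph{integer}, and then try all possible values of this error.

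Let $V$ be an integer determined by the input. A \emph{comparator} for $V$ of cost $\Gamma\ge1$ is a construction that, given any integer signal $G$, appends at most $\Gamma$ bundles and produces a signal carrying $[V\ge G]$.

\begin{lemma}\label{lem:integer}
Suppose that $|V|\le M$, where $M\ge2$, and that $V$ has a comparator of cost $\Gamma$. Then $O(\Gamma\log M)$ bundles produce an integer signal $F$ with $|F-V|\le4m$.
\end{lemma}
\begin{proof}
Put $F_0=0$, $\varepsilon_0=M$ and $\varepsilon_{t+1}=2\varepsilon_t/3+m$. Suppose that $F_t$ is an integer signal with $|F_t-V|\le\varepsilon_t$. Apply the comparator to $F_t$, and place one more bundle on the result minus $1/2$. This gives a signal $\tilde\sigma$ that carries $[V\ge F_t]$ and involves only $m$ neuron outputs.

Round the $m$ coefficients and the constant term of $\varepsilon_t(\tilde\sigma-1/2)$ to nearest integers, and add the result to $F_t$ to obtain $F_{t+1}$. Rounding changes the value by at most $(m+1)/2\le m$. Hence
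\begin{equation}
|F_{t+1}-V|\le\varepsilon_t/2+\varepsilon_t/12+m\le\varepsilon_{t+1}.
\end{equation}
As $\varepsilon_t\le(2/3)^tM+3m$, it suffices to take $O(\log M)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $M=n+S$, and assume $m\ge\log M$. We simulate the noiseless neurons in order. The pre-activation of the current neuron is an integer $W=\sum_iw_iz_i$ with at most $M$ terms. Each $z_i$ is the constant $1$, an input, or the noiseless value of an earlier neuron.

Fix an integer $p\ge1$ and let $B=2^p$. Whenever we obtain a signal carrying the value of a neuron, we refine it by Lemma~\ref{lem:cancel} to accuracy $1/(4MB)$. This takes $O(p+\log M)$ bundles, and the refined signal serves all later neurons.

If $p=b$, the refined signals give a signal $\tilde W$ with $|\tilde W-W|\le1/4$. A bundle on $\tilde W+1/2$ then carries $\sgn(W)$. This direct method uses $O(b+\log M)$ bundles per neuron.

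For general $p$, put $T=\lceil b/p\rceil$ and write $w_i=\sum_{t=0}^{T-1}B^tw_{i,t}$ with integers $|w_{i,t}|\le B-1$. The digit sums $A_t=\sum_iw_{i,t}z_i$ satisfy $|A_t|\le M(B-1)$, and we have signals $\tilde A_t$ with $|\tilde A_t-A_t|\le1/4$. Define
\begin{equation}
W_T=0,\qquad W_t=BW_{t+1}+A_t,\qquad V_t=\clip(W_t),
\end{equation}
where $\clip$ maps a number to the nearest point of $[-M,M]$. Then $W_0=W$ and $\sgn(W)=[V_0\ge0]$. Moreover,
\begin{equation}\label{eq:clip}
V_t=\clip(BV_{t+1}+A_t).
\end{equation}
This is immediate when $|W_{t+1}|\le M$. When $W_{t+1}>M$, both $W_t$ and $BV_{t+1}+A_t$ are at least $BM-M(B-1)=M$. The negative case is symmetric. Truncations of this kind are standard in the simulation of large weights by small ones \cite{ghr,hofmeister}.

We construct comparators of cost $O(m)$ for $V_T,V_{T-1},\dots,V_0$. For $V_T=0$, one bundle on $-G$ suffices. Given the comparator for $V_{t+1}$, use Lemma~\ref{lem:integer} to build an integer signal $F$ with $|F-V_{t+1}|\le4m$. Then apply the comparator $8m+1$ more times to obtain signals carrying
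\begin{equation}
\tau_i=[V_{t+1}\ge F+i],\qquad -4m\le i\le4m .
\end{equation}
This preparation is done once for each $t$ and takes $O(m^2)$ bundles. For any integer signal $G$ we now have
\begin{equation}\label{eq:or}
[BV_{t+1}+A_t\ge G]=\bigvee_{i=-4m}^{4m}\Big(\tau_i\wedge[B(F+i)+A_t\ge G]\Big).
\end{equation}
Indeed, every term on the right implies the left side, and the term $i=V_{t+1}-F$ equals it. Because $F$, $G$ and $A_t$ are integers,
\begin{equation}
[B(F+i)+A_t\ge G]=\sgn\big(B(F+i)+\tilde A_t-G+1/2\big),
\end{equation}
and one bundle computes this bit. Thus \eqref{eq:or} takes $O(m)$ bundles. By \eqref{eq:clip},
\begin{equation}
[V_t\ge G]=[G\le-M]\vee\Big([G\le M]\wedge[BV_{t+1}+A_t\ge G]\Big),
\end{equation}
which takes four more. This is a comparator for $V_t$. It reads only the prepared signals and does not call the previous comparator, so its cost is $O(m)$ uniformly in $t$. Applying the comparator for $V_0$ to $G=0$ gives a signal carrying $\sgn(W)$.

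The number of bundles per simulated neuron is
\begin{equation}
O\big(\lceil b/p\rceil m^2+p+\log M\big).
\end{equation}
For $b\ge m^2$, the choice $p=\lceil m\sqrt b\rceil$ makes this $O(m\sqrt b)$. For $b<m^2$, the direct method already uses $O(m\sqrt b)$ bundles. Using the better method, we need $O(S\min\{m\sqrt b,\,b+\log M\})$ bundles in all.

Finally take $m=\lceil CL\rceil$ with $C$ sufficiently large. By \eqref{eq:bundle} and a union bound, all bundles are good except with probability at most $\delta-\xi$. One last neuron compares the signal carrying $f(x)$ with $1/2$, and adds at most $\xi$ to the error probability. Multiplying the number of bundles by $m$ gives the theorem.
\end{proof}

Every threshold function of $d$ Boolean variables has a representation with $O(d\log d)$-bit weights \cite{muroga}. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore combine into our main result.

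\begin{corollary}\label{cor:main}
\textbf{The cost of noise.}
Fix $0<\xi<\delta<1/2$. There are $c,C>0$ such that, for all large $S$ and all $\log S\le b\le S$,
\begin{equation}
c\,\frac{S\sqrt b}{\sqrt{\log S}}\le R(S,b)\le C\,S\sqrt b\,\log^2S .
\end{equation}
For arbitrary real weights \eqref{eq:headline} holds, so that $R(S)=S^{3/2+o(1)}$. For $b=O(\log S)$ we have $R(S,b)=O(S\log^2S)$.
\end{corollary}

The square root has a simple interpretation. The noiseless network has about $S^2$ synapses and stores $b$ bits in each. By Theorem~\ref{thm:capacity}, a noisy network can use only $O(\log N)$ bits for each of its $N^2$ possible synapses, and so $N^2$ must be about $S^2b$. Theorem~\ref{thm:upper} shows that, up to logarithms, this is the only obstacle in the worst case. Applied to the functions $f_w$ with $b=S$, it also shows that the quadratic order in Theorem~\ref{thm:capacity} cannot be lowered.

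\section{Application to networks with arbitrarily many inputs}\label{sec:exp}

A circuit of $S$ gates with bounded fan-in reads $O(S)$ inputs, whereas $S$ neurons can read any number. It is therefore natural to ask for the cost of noise as a function of $S$ alone.

\begin{theorem}\label{thm:exp}
\textbf{Exponential redundancy.}
There is $C=C(\xi,\delta)$ such that, for all $S\ge2$,
\begin{equation}
\left(\tfrac12-\delta\right)(1-\xi)^{-(S-1)}\le R_\infty(S)\le C\,(1-\xi)^{-S}.
\end{equation}
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper}. The lower bound uses two lemmas. The first says that, if the decoder must be affine and exact, no encoding into noisy neurons does better than sending each bit once.

\begin{lemma}\label{lem:affine}
Let $Y$ be uniform on $\{0,1\}^k$, and let $Z\in\{0,1\}^d$ be $(1-\xi)$-spread conditionally on each value of $Y$. Then $\Pr(\Phi(Z)=Y)\le(1-\xi)^k$ for every affine map $\Phi:\R^d\to\R^k$.
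\end{lemma}
\begin{proof}
Let $r\le k$ be the rank of $\Phi$. Its image contains at most $2^r$ binary vectors, because some $r$ coordinates determine the others. The preimage of each has codimension $r$. The probability is thus at most $2^{-k}(2-2\xi)^r\le(1-\xi)^k$.
\end{proof}

The second lemma forces a network to treat a block of inputs as a single number. Consider a threshold function $\sgn(\beta\cdot U+c\cdot\bar z)$, and fix all but $\Lambda$ coordinates of $U$. Call the remaining coordinates \emph{live}. The function is \emph{blind} if, for every binary $z$, it does not depend on the live bits. It is \emph{flat} if any two live weights differ by at most $|\alpha|/\Lambda$, where $\alpha$ is a live weight of largest absolute value.

\begin{lemma}\label{lem:restrict}
For all positive integers $\Lambda,d,N_0$ there is an integer $P$ with the following property. Given at most $N_0$ threshold functions of $U\in\{0,1\}^{2P+\Lambda}$ and of at most $d$ further bits $z$, one can fix $P$ coordinates of $U$ to $1$ and $P$ coordinates to $0$ so that each function is blind or flat.
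\end{lemma}

Its proof is in Appendix~\ref{app:restrict}. The idea of the lower bound is that a neuron which detects a very precise threshold acts as an exact affine decoder.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
Put $k=S-1$. Choose an odd $m$ such that the majority of $m$ independent $\xi$-noisy copies of a bit is wrong with probability at most $1/(2k)$. Define
\begin{equation}
d=km+2^S,\qquad Q=10\,(d+1)!,\qquad \Lambda=Q^{k+1},\qquad T(y)=1+\sum_{j=1}^kQ^jy_j .
\end{equation}
Thus $1\le T(y)\le\Lambda$ for $y\in\{0,1\}^k$. Take $P$ from Lemma~\ref{lem:restrict} with $N_0=2^S$. For $x\in(\{0,1\}^m)^k$, let $y(x)$ list the majorities of the $k$ blocks. The function
\begin{equation}
f(x,U)=\Big[\sum_iU_i\ge P+T(y(x))\Big],\qquad U\in\{0,1\}^{2P+\Lambda},
\end{equation}
is computed by $k+1=S$ noiseless neurons.

Suppose that $N$ noisy neurons compute $f$ $\delta$-reliably. We may assume $N\le2^S$, since otherwise the bound holds. Let $z$ list $x$ and all neuron outputs, so that it has at most $d$ bits. Regard each neuron as a threshold function of $(U,z)$, with zero weights on itself and on later neurons, and apply Lemma~\ref{lem:restrict}. Let $U^t$ be the restricted input in which exactly the first $t$ live bits are $1$.

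Draw $Y$ uniformly from $\{0,1\}^k$, and let block $j$ of $x$ consist of $m$ independent $\xi$-noisy copies of $Y_j$. Run the network on $(x,U^{T(Y)})$ and on $(x,U^{T(Y)-1})$ with the same flips. With probability at least $1/2$ we have $y(x)=Y$. In that case $f$ differs on the two inputs, and the two outputs differ with conditional probability at least $1-2\delta$. So the runs differ with probability at least $1/2-\delta$. Let $Z$ be the value of $z$ in the first run. By Lemma~\ref{lem:spread}, it is $(1-\xi)$-spread given $Y$.

Fix a neuron that can be the first at which the runs differ. It is not blind, so it is flat and has $\alpha\ne0$. When it is the first to differ, its two pre-activations lie on opposite sides of the threshold and differ by at most $|\alpha|$. Each therefore has absolute value at most $|\alpha|$. By flatness, the sum of its first $t$ live weights is within $|\alpha|$ of $\alpha t$. Dividing by $\alpha$, we conclude that $(Y,Z)$ belongs to
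\begin{equation}
H=\{(y,z)\text{ binary}:|T(y)+\ell(z)|\le2\},\qquad \ell(z)=(\beta\cdot U^0+c\cdot\bar z)/\alpha .
\end{equation}

We claim that $y$ is an affine function of $z$ on $H$. Fix a point of $H$, and consider the differences $(\eta,\zeta)$ between the points of $H$ and this point. They have entries in $\{0,\pm1\}$ and satisfy
\begin{equation}\label{eq:diff}
\Big|\sum_jQ^j\eta_j+\ell_0(\zeta)\Big|\le4,
\end{equation}
where $\ell_0$ is the linear part of $\ell$. Choose differences $(\eta^i,\zeta^i)$, at most $d$ in number, such that the $\zeta^i$ form a basis of the span of all the $\zeta$. Let $\Psi$ be a linear map with $\Psi(\zeta^i)=\eta^i$.

For any difference $(\eta,\zeta)$, Cramer's rule gives integers $\lambda_0\ne0$ and $\lambda_i$, of absolute value at most $d!$, with $\lambda_0\zeta=\sum_i\lambda_i\zeta^i$. The integer vector $v=\lambda_0\eta-\sum_i\lambda_i\eta^i$ has entries of absolute value at most $(d+1)!$. Taking the same combination in \eqref{eq:diff} cancels $\ell_0$ and yields
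\begin{equation}
\Big|\sum_{j=1}^kQ^jv_j\Big|\le4\,(d+1)!<Q .
\end{equation}
The sum is a multiple of $Q$, so it vanishes. Since every $|v_j|<Q$, this forces $v=0$. Hence $\eta=\Psi(\zeta)$, which proves the claim.

By Lemma~\ref{lem:affine}, each neuron is the first to differ with probability at most $(1-\xi)^k$. Therefore $N(1-\xi)^k\ge1/2-\delta$.
\end{proof}

The function in this proof has a number of inputs doubly exponential in $S$. At least exponentially many are unavoidable, by Theorem~\ref{thm:upper} and the weight bound of \cite{muroga}.

\section{Conclusion}\label{sec:concl}

We have determined how many neurons it takes, in the worst case, to make a binary neural network reliable. For networks with $S$ inputs and $S$ neurons, the overhead factor is the square root of the number of bits in a weight, up to logarithms. It is polylogarithmic for polynomially bounded weights and reaches $S^{1/2+o(1)}$ for general weights. Without a bound on the number of inputs, the required size is $\Theta((1-\xi)^{-S})$. Both lower bounds come from the fact that noisy neurons cannot concentrate on a subspace of large codimension.

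Several questions remain. The two sides of \eqref{eq:headline} differ by a factor of $\log^3S$. Our construction increases the depth and uses skip connections, so the optimal exponent may exceed $3/2$ if the noisy network must be simply layered or shallow. The cost of noise is also undetermined when $\xi$ lies between $1/S$ and $\sqrt{(\log S)/S}$. Finally, Theorem~\ref{thm:lower} is a counting argument. An explicit example with the same parameters would give superlinear lower bounds for ordinary Boolean circuits, since $s$ Boolean gates can be simulated by $O(s\log s)$ noisy neurons. Explicit separations may be more accessible at bounded depth.

\appendices

\section{Proof of Lemma~\ref{lem:restrict}}\label{app:restrict}

Order the coordinates of $U$ uniformly at random. Declare the first $\Lambda$ live, and group the others into $P$ consecutive pairs. In each pair, set the first coordinate to $1$ and the second to $0$. Let $U^0$ be this assignment with all live bits equal to $0$. For a given threshold function, the \emph{gap} of two coordinates is the absolute difference of their weights.

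Suppose that a function is neither blind nor flat. Since it is not flat, some two live coordinates have gap $g>|\alpha|/\Lambda$. Since it is not blind, some $z$ satisfies $|\beta\cdot U^0+c\cdot\bar z|\le\Lambda|\alpha|$. For these choices,
\begin{equation}\label{eq:bad}
g>0\qquad\text{and}\qquad|\beta\cdot U^0+c\cdot\bar z|\le\Lambda^2g .
\end{equation}
Fix the function, the vector $z$ and the two live positions in the ordering, and let $J\le P$ be a positive integer. The gap $g$ and the gaps $g_1,\dots,g_P$ of the pairs are exchangeable. Hence the probability that fewer than $J$ of the $g_i$ are at least $g$ is at most $J/(P+1)$.

Condition on the live coordinates and on the unordered pairs, and assume that $g>0$ and that at least $J$ of the $g_i$ are at least $g$. Then $\beta\cdot U^0$ is a constant plus $\sum_i\pm g_i/2$, with independent uniform signs. The Littlewood--Offord inequality of Erd\H{o}s \cite{erdos} states that a randomly signed sum of $J$ numbers, each of absolute value at least $g/2$, falls in a given open interval of length $g$ with probability at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le J^{-1/2}$. Apply it after conditioning on the remaining signs, and cover the interval in \eqref{eq:bad} by $3\Lambda^2$ such open intervals.

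A union bound now shows that the restriction fails with probability at most
\begin{equation}
N_0\,2^d\Lambda^2\left(\frac{J}{P+1}+\frac{3\Lambda^2}{\sqrt J}\right).
\end{equation}
This is less than $1$ if first $J$ and then $P$ are chosen large enough. Both can be taken polynomial in $N_02^d\Lambda$. \hfill$\square$

\section{Proof of the upper bound in Theorem~\ref{thm:exp}}\label{app:upper}

Let $a=1/(1-\xi)>1$, and let $y_1,\dots,y_S$ be the values of the noiseless neurons. We use the signals and bundles of Section~\ref{sec:upper}, now with varying sizes. Suppose that signals carrying $y_1,\dots,y_{j-1}$ are available. For any integer $\lambda\ge1$, we show how $O(\lambda^3a^j)$ further neurons produce a signal carrying $y_j$, except with probability at most $4e^{-\lambda}$.

Split $\{1,\dots,j-1\}$ into two halves of size at most $j/2$. A \emph{copy} of a half has one noisy neuron for each index $i$ in it, which compares the signal carrying $y_i$ with $1/2$. The copy is \emph{perfect} if none of these neurons is flipped, and this has probability at least $a^{-j/2}$. Make $A$ copies of each half, where $A$ is the least power of two with $A\ge\lambda a^{j/2}$. Both halves have a perfect copy, except with probability at most $2e^{-\lambda}$.

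A Boolean circuit with $O(A(j+\log A))$ gates can compare the actual outputs of the copies with $y_1,\dots,y_{j-1}$ and return the binary address of the first perfect copy of each half. Implement it with bundles of size $O(j+\lambda)$. Since $\log A=O(j+\lambda)$, inequality \eqref{eq:bundle} allows us to make its failure probability at most $e^{-\lambda}$. The copies and this circuit use $O(A(j+\lambda)^2)=O(\lambda^3a^j)$ neurons.

For each of the $A^2$ pairs consisting of one copy of each half, place a bundle on the pre-activation of the original neuron $j$, with the $y_i$ replaced by the outputs of these copies. For a pair of perfect copies this pre-activation is exact, whatever the weights are.

Take these bundles as the leaves of a complete binary tree of two-way multiplexers controlled by the address bits. Each multiplexer consists of two AND bundles and one OR bundle. At height $h$, with the leaves at height $0$, give every bundle size $C_1(\lambda+h)$ for a large integer constant $C_1$. The tree then has
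\begin{equation}
\sum_{h\ge0}A^22^{-h}\,O(\lambda+h)=O(\lambda^3a^j)
\end{equation}
neurons. A good bundle carries some bit even if the bundles below it have failed. Hence the root carries $y_j$ as soon as the bundles at the nodes of the addressed path, and at their children, are good. The path is determined by the copies, before any flip in the tree occurs, and it involves $O(1)$ bundles at each height. By \eqref{eq:bundle}, the probability that one of them is not good is at most $e^{-\lambda}$ for large $C_1$.

Carry out this construction for $j=1,\dots,S$ with $\lambda=\lambda_j=S-j+C_0$. For a large integer constant $C_0$ we have $\sum_j4e^{-\lambda_j}\le\delta-\xi$. A final neuron compares the signal carrying $y_S$ with $1/2$, so the network is $\delta$-reliable. Its size is
\begin{equation}
O\Big(\sum_{j=1}^S(S-j+C_0)^3a^j\Big)=O(a^S),
\end{equation}
as required. \hfill$\square$

\begin{thebibliography}{99}

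\bibitem{zhou} C.~Zhou, Q.~Zhuang, M.~Mattina, and P.~N. Whatmough, ``Information contraction in noisy binary neural networks and its implications,'' arXiv:2101.11750, 2021.

\bibitem{evans} W.~S. Evans and L.~J. Schulman, ``Signal propagation and noisy circuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{vn} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}, Princeton Univ. Press, 1956.

\bibitem{do} R.~L. Dobrushin and S.~I. Ortyukov, ``Upper bound on the redundancy of self-correcting arrangements of unreliable functional elements,'' \emph{Probl. Inf. Transm.}, vol.~13, 1977.

\bibitem{pip} N.~Pippenger, ``On networks of noisy gates,'' in \emph{Proc. 26th FOCS}, 1985.

\bibitem{rs} R.~Reischuk and B.~Schmeltz, ``Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound,'' in \emph{Proc. 32nd FOCS}, 1991.

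\bibitem{gg} P.~G\'acs and A.~G\'al, ``Lower bounds for the complexity of reliable Boolean circuits with noisy gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{hmpst} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an, ``Threshold circuits of bounded depth,'' \emph{J. Comput. Syst. Sci.}, vol.~46, 1993.

\bibitem{reischuk} R.~Reischuk, ``Can large fanin circuits perform reliable computations in the presence of noise?'' ECCC Report TR98-070, 1998.

\bibitem{zlokapa} A.~Zlokapa, A.~K. Tan, J.~M. Martyn, I.~R. Fiete, M.~Tegmark, and I.~L. Chuang, ``Fault-tolerant neural networks from biological error correction codes,'' arXiv:2202.12887, 2022.

\bibitem{norton} C.~C. Norton, ``Universal construction and exact self-reproduction in ternary McCulloch--Pitts networks,'' arXiv:2610.12251, 2026.

\bibitem{odlyzko} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.

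\bibitem{sv} M.~Santha and U.~V. Vazirani, ``Generating quasi-random sequences from semi-random sources,'' \emph{J. Comput. Syst. Sci.}, vol.~33, 1986.

\bibitem{wd} R.~S. Wenocur and R.~M. Dudley, ``Some special Vapnik--Chervonenkis classes,'' \emph{Discrete Math.}, vol.~33, 1981.

\bibitem{haussler} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, 1995.

\bibitem{kks} J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol.~8, 1995.

\bibitem{bv} P.~Baldi and R.~Vershynin, ``The capacity of feedforward neural networks,'' \emph{Neural Networks}, vol.~116, 2019.

\bibitem{mo} W.~Maass and P.~Orponen, ``On the effect of analog noise in discrete-time analog computations,'' \emph{Neural Comput.}, vol.~10, 1998.

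\bibitem{ddgv} I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk, and V.~A. Vaishampayan, ``A/D conversion with imperfect quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{ghr} M.~Goldmann, J.~H{\aa}stad, and A.~Razborov, ``Majority gates vs. general weighted threshold gates,'' \emph{Comput. Complexity}, vol.~2, 1992.

\bibitem{hofmeister} T.~Hofmeister, ``A note on the simulation of exponential threshold weights,'' in \emph{Proc. COCOON}, 1996.

\bibitem{muroga} S.~Muroga, I.~Toda, and S.~Takasu, ``Theory of majority decision elements,'' \emph{J. Franklin Inst.}, vol.~271, 1961.

\bibitem{erdos} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.

\end{thebibliography}
\end{document}
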